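\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\setlist{noitemsep}
\setlist[enumerate,1]{label=(\alph*)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Oh}{\mathrm{O}}
\newcommand{\oh}{\mathrm{o}}
\newcommand{\greedy}[1]{\ensuremath{\textsc{Greedy}[#1]}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\Bin}{Bin}

\title{Sharp Load Bounds for Leaky Bins\\{\Large Multiple Choices in Batches}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Requests that reach a pool of servers at the same moment have to be placed without knowledge of each other. The leaky bins process of Berenbrink et al.~\cite{leaky} models this situation. In every round, each non-empty one of $n$ bins loses a ball, and $\Bin(n,\lambda)$ new balls are placed in parallel by \greedy{d}. For $d=2$ and $\lambda\in[1/4,1)$, they bounded the maximum load in any given round by $\Oh\bigl(\log\frac{n}{1-\lambda}\bigr)$ (w.h.p.).

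We determine the maximum load up to an \emph{additive constant}. Let $d\ge2$ be fixed, let $\lambda=\lambda(n)\le1$ be bounded away from zero, and start with empty bins. If ties are broken by an order of the bins, as in the analysis of~\cite{leaky}, the maximum load in any given round $t\ge1$ is, with probability $1-\oh(1)$,
\[
L+\frac1\theta\ln^+\!\Bigl(\tau\cdot\frac{(\ln\ln n)^2}{\ln n}\Bigr)\pm\Oh(1),
\qquad\text{where }\tau=\min\Bigl(t,\frac1{1-\lambda}\Bigr).
\]
Here $L\sim\ln n/\ln\ln n$ solves $(L/(ed\lambda))^L=n$, and $\theta$ is an explicit number that tends to the positive root of $z=d(1-e^{-z})$. With arbitrary tie-breaking the upper bound still holds, and so does the lower bound if $\tau\ge\ln n/(\ln\ln n)^2$. The same analysis gives, up to an additive constant, the gap of \greedy{d} without deletions after at least $3\ln^2n$ batches of $n$ balls.
\end{abstract}

\section{Introduction}\label{sec:intro}
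A client that has to pick one of $n$ identical servers can do very well by asking a few random servers for their loads and taking the best offer. If many clients act at once, however, they all see the same loads, and a server that looks attractive may be overrun. Berenbrink, Friedetzky, Kling, Mallmann-Trenn, Nagel, and Wastell~\cite{leaky} introduced an infinite balls-into-bins process to study this effect. Each bin (server) completes one ball (request) per round, and a batch of $\lambda n$ balls in expectation arrives per round. Their main theorem says that, for two choices and $\lambda\in[1/4,1)$, the maximum load in any given round is $\Oh\bigl(\log n+\log\frac1{1-\lambda}\bigr)$ with high probability.\footnote{That is, with probability $1-n^{-\Omega(1)}$, abbreviated w.h.p.} To our knowledge this bound has not been improved, and it is the one quoted in the recent paper~\cite{deletions}. The strongest related result is due to Los and Sauerwald~\cite{noise}. For two choices and batches of $n$ balls \emph{without} deletions, they show that the gap between the maximum and the average load is $\Theta(\log n/\log\log n)$.

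Both results leave a constant factor open, and it turns out that the first does not always have the right order. We replace them by formulas with a bounded additive error. Throughout, the number of choices $d\ge2$ is a constant, the arrival rate $\lambda\le1$ is bounded away from zero, and the system starts empty. The quantities $t$ and $1/(1-\lambda)$ may grow arbitrarily fast with $n$. Let $\tau=\min(t,1/(1-\lambda))$. The exponent $\theta$ is defined in Section~\ref{sec:model}; for $d=2$ it tends to $1.5936\ldots$

\begin{description}
\item[Average Load:] In round $t$ the average load is (w.h.p.) $\frac1\theta\ln\tau\pm\Oh(1)$. For $n^{3/4}\le k\le n/2$, the $k$-th smallest load is (w.h.p.) $\frac1\theta\ln^+(\tau k/n)\pm\Oh(1)$.
\item[Maximum Load:] With probability $1-\oh(1)$, the maximum load in round $t$ is
\[
\frac1\theta\ln\tau+(1+\oh(1))\cdot\frac{\ln n}{\ln\ln n}.
\]
Theorem~\ref{thm:max} reduces the error to $\Oh(1)$ if ties are broken by an order of the bins or if $\tau\ge\ln n/(\ln\ln n)^2$.
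\item[No Deletions:] After $t\ge3\ln^2n$ batches of $n$ balls, the gap is, with probability $1-\oh(1)$, equal to $L-\frac1\theta(\ln\ln n-2\ln\ln\ln n)\pm\Oh(1)$, where $(L/(ed))^L=n$.
\end{description}
Thus the maximum load is of smaller order than the bound of~\cite{leaky} whenever $1-\lambda\ge n^{-\oh(1)}$. For $1-\lambda\le n^{-\Omega(1)}$ and $t\ge1/(1-\lambda)$, their order is correct and we obtain the constant. For instance, $d=2$, $\lambda=1-1/n$, and $t\ge n$ give a maximum load of $(0.627\ldots+\oh(1))\ln n$. Our results include the critical rate $\lambda=1$, where the load grows like $\frac1\theta\ln t$.

\subsection{Related Work}
We go from finite to infinite processes and end with queuing models. Along the way we point out the ideas on which our proofs build.

\paragraph{Sequential Setting.}
With one choice, $n$ balls produce a maximum load of $(1+\oh(1))\ln n/\ln\ln n$; see~\cite{RS}. With $d\ge2$ choices the gap is $\ln\ln n/\ln d+\Oh(1)$, both for $n$ balls~\cite{ABKU} and for any larger number~\cite{BCSV}. Peres, Talwar, and Wieder~\cite{PTW} introduced the hyperbolic cosine potential to this area, and it underlies~\cite{TW,leaky}. Our smoothness bound uses a version of it for tuples of pairs of bins.

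\paragraph{Infinite Processes.}
Besides the theorem quoted above, Berenbrink et al.~\cite{leaky} prove positive recurrence, an $\Oh(\log n)$ bound on the load differences for $d=2$, and upper and lower bounds for $d=1$. A one-choice variant with bounded buffers is studied in~\cite{capacities}. Sequential \greedy{2} has been analyzed under adversarial deletions~\cite{BK} and under random deletions~\cite{deletions}. In these two models every ball sees up-to-date loads.

\paragraph{Batch-Processes.}
For two choices and batches of size $n$, a gap of $\Oh(\log n)$ was shown in~\cite{BCEFN} and improved to $\Theta(\log n/\log\log n)$ in~\cite{noise}. Larger batches are treated in~\cite{batches,tower}. From the work of Los and Sauerwald~\cite{noise,batches} we take the strategy of first controlling most bins with a mild potential and then running a much steeper one for a few rounds. The fact that light bins turn into heavy ones under outdated information is known as herd behaviour~\cite{old,tower}. Our analysis shows that the bins whose rank from below is of order $n(\ln\ln n)^2/\ln n$ suffice to produce the maximum, up to the stated error.

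\paragraph{Queuing Processes.}
The supermarket model~\cite{VDK,Mitz} has Poisson arrivals, exponential service times, and current load information. Its maximum queue length for fixed $\lambda<1$ was determined in~\cite{LM}. For $\lambda\to1$, Eschenfeldt and Gamarnik~\cite{EG} show that most queues have length at least about $\log_d\frac1{1-\lambda}$, and they describe the short queues by linearized dynamics. We use such a linearization in Section~\ref{sec:profile}. Our treatment of the average load is in the spirit of the drift and transform methods for heavy traffic~\cite{ES,HM}, which combine a bound on the imbalance with a test function adapted to unused service.

\subsection{Model \& Preliminaries}\label{sec:model}
Fix an integer $d\ge2$ and a constant $\lambda_0\in(0,1)$, and let $\lambda=\lambda(n)\in[\lambda_0,1]$. We write $X_i(t)$ for the load of bin $i$ after round $t$. Round $t+1$ first reduces this load to $Y_i(t)\coloneqq(X_i(t)-1)^+$. Then each of $n$ generators independently creates a ball with probability $\lambda$. A ball samples $d$ bins uniformly with replacement and joins one with the smallest value of $Y_i(t)$. If $A_i(t+1)$ balls join bin $i$, then $X_i(t+1)=Y_i(t)+A_i(t+1)$. Our theorems assume $X(0)=0$. Several lemmas allow a \emph{flat start}, in which all bins have the same initial load.

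A \emph{tie-breaking rule} may use the ball's samples, its private coins, and the history $\F_t$ of the first $t$ rounds. All balls of a round use the same rule. A \emph{ranking} is an ordering of the bins by non-decreasing $Y_i(t)$. A rule is \emph{ordered} if it fixes a ranking at the start of each round and sends each ball to its sample of smallest rank. Preferring the smaller bin index is an example. The allocation probabilities used in the analysis of~\cite{leaky} are those of an ordered rule.

\paragraph{Notation.}
The sorted loads are $X_{(1)}\le\dots\le X_{(n)}$, and likewise for $Y$. We write $M\coloneqq X_{(n)}$ for the maximum load, $m$ for the average load, and $F_t(j)$ for the fraction of bins with $X_i(t)\le j$. The symbol $\avg$ denotes an arithmetic mean, and $\ln^+x\coloneqq\max(0,\ln x)$. When we look at a single round, we drop the time parameter and mark the values after the round by a prime. Let $G\coloneqq\avg_{i\ne j}|X_i-X_j|$. Since $\avg_i|X_i-m|\le G$,
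\begin{equation}\label{eq:markov}
\text{if at least $\delta n$ bins have load at most $x$, then } m\le x+G/\delta.
\end{equation}
The number $n$ is sufficiently large. The letters $c,C$ denote positive constants that may change from line to line. All constants, including those hidden in asymptotic notation and in ``w.h.p.'', depend only on $d$ and $\lambda_0$ unless we say otherwise. In particular, they do not depend on $\lambda$, $t$, the height of a flat start, or the tie-breaking rule.

\paragraph{Allocation Probabilities.}
Let $q_i$ be the probability, given $\F_t$, that a ball of round $t+1$ joins bin $i$, and call $r_i\coloneqq\lambda nq_i$ the \emph{rate} of this bin. Under an ordered rule, the bin of rank $k$ has probability
\[
p_k\coloneqq\Bigl(1-\frac{k-1}n\Bigr)^d-\Bigl(1-\frac kn\Bigr)^d .
\]
These numbers decrease in $k$, and by Claim~\ref{clm:constants} they satisfy
\begin{equation}\label{eq:p}
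d\Bigl(1-\frac kn\Bigr)^{d-1}\le np_k\le d\Bigl(1-\frac{k-1}n\Bigr)^{d-1},
\qquad
\frac{k-1}n\le n(p_1-p_k)\le d^2\,\frac{k-1}n .
\end{equation}
Other rules are covered by the following observation, proved in Appendix~\ref{app:missing}.

\begin{observation}\label{obs:mix}
Under any tie-breaking rule, $q$ is a convex combination of vectors that, for some ranking, assign $p_k$ to the bin of rank $k$ for every $k$.
\end{observation}

In particular, $q_i\le p_1$ and $r_i\le d\lambda$. Given $\F_t$, the $A_i$ are coordinates of a multinomial vector. Hence, for all real $z_1,\dots,z_n$,
\begin{equation}\label{eq:mgf}
\E\Bigl[e^{\sum_iz_iA_i}\Bigm|\F_t\Bigr]=\Bigl(1+\frac1n\sum_ir_i(e^{z_i}-1)\Bigr)^n\le\prod_i\exp\bigl(r_i(e^{z_i}-1)\bigr).
\end{equation}

\paragraph{Parameters.}
Let $B\sim\Bin(n,p_1)$ and $\varphi(z)\coloneqq\E[e^{z(1-B)}]=e^z(1-p_1(1-e^{-z}))^n$. We define $\theta$ as the unique positive solution of
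\[
\varphi(\theta)=1 .
\]
This is the classical Cram\'er--Lundberg exponent of a random walk with steps $1-B$. By Claim~\ref{clm:constants}, $\theta=\theta_\infty+\Oh(1/n)$, where $\theta_\infty$ is the positive root of $z=d(1-e^{-z})$. So $\theta_\infty$ can replace $\theta$ in all our theorems as long as $\tau\le e^{\Oh(n)}$. Next, let $L>ed\lambda$ solve $(L/(ed\lambda))^L=n$, and put
\[
\Lambda\coloneqq\frac L{d\lambda},\qquad u\coloneqq\frac{(\ln\ln n)^2}{\ln n},\qquad \tau=\tau(t)\coloneqq\min\Bigl(t,\frac1{1-\lambda}\Bigr),\qquad\beta\coloneqq\frac{3\theta}4,
\]
where $\tau=t$ for $\lambda=1$. Then
\begin{equation}\label{eq:L}
\Lambda^L=ne^L,\qquad L\sim\frac{\ln n}{\ln\ln n},\qquad uL\sim\ln\Lambda\sim\ln\ln n .
\end{equation}

\section{The $d$-Choice Process}\label{sec:main}
We state our three results on leaky bins first and prove them in the subsections that follow.

\begin{theorem}[Maximum Load]\label{thm:max}
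Let $d\ge2$ be constant and $\lambda\in[\lambda_0,1]$. Start with empty bins, fix any round $t\ge1$, and let $h\coloneqq\frac1\theta\ln^+(u\tau)$. There are constants $C,c>0$ such that the following holds.
\begin{enumerate}
\item For every tie-breaking rule and every $a\ge0$, we have $\Pr(M(t)>L+h+C+a)\le\Lambda^{-a}+n^{-c}$.
\item For every ordered rule, w.h.p.\ $M(t)\ge L+h-C$.
\item For every tie-breaking rule, w.h.p.\ $M(t)\ge L+h-C\bigl(1+\frac1{u\tau}\bigr)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Average Load]\label{thm:avg}
In the setting of Theorem~\ref{thm:max} and for every tie-breaking rule, w.h.p.\ $m(t)=\frac1\theta\ln\tau\pm\Oh(1)$.
\end{theorem}

\begin{theorem}[Load Profile]\label{thm:profile}
In the setting of Theorem~\ref{thm:max} and for every tie-breaking rule, w.h.p.\ $X_{(k)}(t)=\frac1\theta\ln^+(\tau k/n)\pm\Oh(1)$ for all $n^{3/4}\le k\le n/2$.
\end{theorem}

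Taking $a=1$ in Theorem~\ref{thm:max} gives the formula in the abstract. Moreover, $h=\frac1\theta\ln\tau-\Oh(\ln\ln n)$ and $1/u=\oh(L)$. So for every rule and every fixed $\varepsilon>0$, the maximum load lies within $\varepsilon L$ of $\frac1\theta\ln\tau+L$ w.h.p., where the exponent of the failure probability depends on $\varepsilon$.

The extra term in (c) cannot be dropped. For $t=1$ and uniformly random tie-breaking, all rates equal $\lambda$. Define $L'$ like $L$, but with $\lambda$ in place of $d\lambda$. Then \eqref{eq:mgf} and Markov's inequality give $M(1)\le L'+1=L-\Theta(1/u)$ with probability $1-\oh(1)$.

\paragraph{Analysis Overview.}
The following picture guides the proof. For $\lambda$ close to one, a bin far below the average gains about $B-1$ balls per round. The fraction of bins at depth $j$ should therefore be of order $e^{-\theta j}$, and the fraction of empty bins of order $e^{-\theta m}$. The average rises until this fraction has dropped to about $1/\tau$. The maximum is created in a single round, when a light bin receives about $L$ balls. A bin of rank $xn$ starts $\frac1\theta\ln(1/x)$ below the average, while the reduction of its rate costs $\Theta(x/u)$ balls. The best compromise is $x=\Theta(u)$.

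To prove this we use three kinds of potentials:
\begin{equation}\label{eq:potentials}
\Gamma_k\coloneqq\avg\prod_{l=1}^k\cosh\bigl(\alpha(X_{i_l}-X_{j_l})\bigr),\qquad
\Psi_z\coloneqq\sum_i\Bigl(X_i+\frac{e^{-zX_i}}{1-e^{-z}}\Bigr),\qquad
\Phi\coloneqq\sum_i\Lambda^{X_i}.
\end{equation}
The average in $\Gamma_k$ ranges over all tuples $(i_1,j_1,\dots,i_k,j_k)$ of $2k$ \emph{distinct} bins, $\alpha$ is a small constant, and $\Gamma_0=1$. These potentials show that most bins are close to the average, with an exponentially small failure probability (Section~\ref{sec:smooth}). From this we obtain a first bound on the light bins, with exponent $\beta$ instead of $\theta$ (Section~\ref{sec:light}). The potential $\Psi_\theta$ is the total load plus a correction that cancels the effect of empty bins. Its remaining upward drift comes from \emph{pairs} of light bins, so any exponent above $\theta/2$ suffices to control it (Section~\ref{sec:avg}). For the same reason we can then raise $\beta$ to $\theta$ (Section~\ref{sec:profile}). Finally, $\Phi$ turns the load profile into a bound on the maximum (Section~\ref{sec:max}).

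\subsection{Bounding the Smoothness}\label{sec:smooth}
Deletions never increase the load difference between two bins. This is why $\Gamma_k$ compares bins with each other and not with the average.

\begin{lemma}\label{lem:gamma}
There is a constant $\alpha>0$ such that, from a flat start, $\E[\Gamma_k(t)]\le2^k$ for all $t\ge0$ and $0\le k\le n/20$.
\end{lemma}
\begin{proof}
Exchanging $i_l$ and $j_l$ shows that $\Gamma_k=\avg\prod_le^{\alpha(X_{i_l}-X_{j_l})}$. By \eqref{eq:mgf} and a Taylor expansion, there is a constant $C_1\ge1$ such that, for all $\alpha\in(0,1]$,
\[
\E[\Gamma_k'\mid\F_t]\le\avg\prod_{l=1}^kw_{i_lj_l},\qquad
w_{ij}\coloneqq e^{\alpha(Y_i-Y_j)}\bigl(1+\alpha(r_i-r_j)+C_1\alpha^2\bigr)>0 .
\]
Let $S$ be a set of at least $9n/10$ bins. In the following, sums range over ordered pairs of distinct bins of $S$. We symmetrize and then apply Claim~\ref{clm:pairs}, with its constant $c_1\le1$, together with $\sinh|x|\ge\cosh x-1$:
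\begin{align*}
\sum w_{ij}&=\sum\Bigl((1+C_1\alpha^2)\cosh\bigl(\alpha(Y_i-Y_j)\bigr)-\alpha(r_i-r_j)\sinh\bigl(\alpha(Y_j-Y_i)\bigr)\Bigr)\\
&\le\sum\Bigl((1+C_1\alpha^2-c_1\alpha)\cosh\bigl(\alpha(Y_i-Y_j)\bigr)+c_1\alpha\Bigr).
\end{align*}
Choose $\alpha\coloneqq c_1/(2C_1)$ and $\rho\coloneqq1-c_1\alpha/2$. As $|Y_i-Y_j|\le|X_i-X_j|$, we get $\sum w_{ij}\le\sum\bar w_{ij}$ for $\bar w_{ij}\coloneqq\rho\cosh(\alpha(X_i-X_j))+2(1-\rho)$.

Now replace $w$ by $\bar w$ in the product, one factor at a time. In each step we fix the other $2k-2$ indices and let $S$ be their complement. Expanding the resulting product gives
\[
\E[\Gamma_k'\mid\F_t]\le\sum_{j=0}^k\binom kj\rho^j\bigl(2(1-\rho)\bigr)^{k-j}\,\Gamma_j .
\]
Since $\Gamma_j(0)=1$, the lemma follows by induction on $t$, simultaneously for all $k$.
\end{proof}

The next lemma follows by Jensen's and Markov's inequalities; see Appendix~\ref{app:missing}.

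\begin{lemma}[Smoothness]\label{lem:smooth}
Consider a flat start and any round $t\ge0$.
\begin{enumerate}
\item For all $z\ge0$, we have $\Pr(G(t)\ge C+z)\le e^{-cn(1+z)}$.
\item W.h.p., $X_{(n)}-X_{(1)}=\Oh(\ln n)$ and $X_{(n+1-j)}-X_{(j)}=\Oh(\ln(n/j))$ for all $\sqrt n\le j\le n/2$.
\end{enumerate}
\end{lemma}

\subsection{Bounding the Number of Light Bins}\label{sec:light}
We measure pairs of light bins by
\[
Q\coloneqq\avg_{i\ne j}e^{-\theta\max(X_i,X_j)}=\frac2{n(n-1)}\sum_k(k-1)e^{-\theta X_{(k)}}
\qquad\text{and}\qquad R\coloneqq e^{\theta m}Q .
\]

\begin{lemma}\label{lem:light}
There is a constant $\lambda_1<1$ such that the following holds for $\lambda\ge\lambda_1$, a flat start, and any round $t\ge0$.
\begin{enumerate}
\item W.h.p., $F_t(j)\le Ce^{\beta(j-m(t))}+(\ln n)/n$ for all $j$.
\item $\E[(R(t)-C)^+]\le n^{-c}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\beta\to3\theta_\infty/4$, and $z<d(1-e^{-z})$ on $(0,\theta_\infty)$. Hence there are constants $\delta,\rho\in(0,1)$ with
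\[
\exp\bigl(\beta(1+2\delta)-d(1-\delta)^d(1-e^{-\beta})\bigr)\le\rho .
\]
Let $\lambda_1\coloneqq1-\delta$. Call bin $i$ \emph{light} if at most $\delta n$ bins $j$ have $Y_j\le Y_i$, and let $D_i\coloneqq m-X_i$ be its depth.

A light bin has rank at most $\delta n$ in every ranking, so $r_i\ge d(1-\delta)^d$ by \eqref{eq:p} and Observation~\ref{obs:mix}. If a light bin exists, at most $\delta n$ bins are empty, so $m'\le m+\delta$. Thus a light bin satisfies $D_i'\le D_i+1+\delta-A_i$. If bin $i$ is not light, more than $\delta n$ bins have $X_j\le Y_i+1$. Then \eqref{eq:markov} gives $D_i'\le m+1-Y_i\le G/\delta+2$.

We split the depth into a common and an individual part. Starting from $Z(0)=W_i(0)=0$, let
\[
Z'\coloneqq\max\bigl(Z-\delta,\;G/\delta+2\bigr),\qquad
W_i'\coloneqq\begin{cases}W_i+1+2\delta-A_i&\text{if $i$ is light,}\\0&\text{otherwise.}\end{cases}
\]
By induction, $D_i\le Z+W_i$ in every round. For $t\ge1$ we have $Z(t)=\max_{0\le s<t}\bigl(G(t-1-s)/\delta+2-\delta s\bigr)$. Lemma~\ref{lem:smooth}(a) and a union bound over $s$ yield
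\begin{equation}\label{eq:Z}
\Pr(Z(t)\ge C+z)\le e^{-cn(1+z)}\qquad\text{for all }z\ge0 .
\end{equation}
For any set $S$ of bins, \eqref{eq:mgf} gives $\E[\prod_{i\in S}e^{\beta W_i'}\mid\F_t]\le\prod_{i\in S}(\rho e^{\beta W_i}+1)$. Let $K\coloneqq1/(1-\rho)$, so that $\rho K+1=K$. Expanding the product and using induction on $t$, we get
\begin{equation}\label{eq:W}
\E\Bigl[\prod_{i\in S}e^{\beta W_i(t)}\Bigr]\le K^{|S|}\qquad\text{for all $S$ and $t$.}
\end{equation}

Let $V_1\ge\dots\ge V_n$ be the values $e^{\beta W_i(t)}$ in sorted order. By \eqref{eq:W}, we have $\Pr(V_1>n^{5/4})\le Kn^{-1/4}$ and $\Pr(V_k>e^2Kn/k)\le\binom nk\bigl(k/(e^2n)\bigr)^k\le e^{-k}$. So the event
\[
\mathcal E\coloneqq\bigl\{Z(t)\le C,\quad V_1\le n^{5/4},\quad V_k\le e^2Kn/k\text{ for all }k\ge\ln n\bigr\}
\]
holds w.h.p. On $\mathcal E$, if $k\coloneqq nF_t(j)\ge\ln n$, then $e^{\beta(m-j-C)}\le V_k\le e^2K/F_t(j)$. This proves (a).

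For (b), we bound the minimum of two depths by their mean. This gives $R\le e^{\theta Z}U$ with $U\coloneqq\avg_{i\ne j}(V_iV_j)^{2/3}$. On $\mathcal E$,
\[
\sum_kV_k^{2/3}\le n^{5/6}\ln n+\sum_k(e^2Kn/k)^{2/3}=\Oh(n),
\]
and so $R=\Oh(1)$. Furthermore, $\E[U^{3/2}]\le K^2$ by \eqref{eq:W}, and $\E[e^{6\theta Z}]=\Oh(1)$ by \eqref{eq:Z}. H\"older's inequality with exponents $3/2$, $6$, and $6$ now gives $\E[R\cdot\mathbf 1_{\bar{\mathcal E}}]=\Oh\bigl(\Pr(\bar{\mathcal E})^{1/6}\bigr)$.
\end{proof}

\subsection{Bounding the Average Load -- Proof of Theorem~\ref{thm:avg}}\label{sec:avg}
The drift of $\Psi_\theta$ is governed by $Q$, but its fluctuations are caused by single bins that are almost empty. We absorb these by mixing in $\Psi_{2\theta}$. Let
\[
\Psi_\pm\coloneqq\Psi_\theta\pm\tfrac12(\Psi_{2\theta}-\Psi_\theta)\qquad\text{and}\qquad\nu\coloneqq(1-\lambda)n .
\]
In every configuration, both $\Psi_+$ and $\Psi_-$ equal $nm\pm\Oh(n)$. We write $\Delta$ for the change during one round.

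\begin{lemma}\label{lem:drift}
There are constants $\kappa,c_2,C_2>0$ such that, in every configuration,
\begin{enumerate}
\item $\E\bigl[\exp\bigl(\kappa(\Delta\Psi_--C_2nQ+\nu/2)\bigr)\bigm|\F_t\bigr]\le1$ and
\item $\E\bigl[\exp\bigl(-\kappa(\Delta\Psi_+-c_2nQ+2\nu)\bigr)\bigm|\F_t\bigr]\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
All expectations are conditional on $\F_t$. The function $x+e^{-zx}/(1-e^{-z})$ takes the same value at $0$ and at $1$. We may therefore replace $X_i$ by $Y_i+1$ in $\Psi_z$, which gives
\[
\Delta\Psi_z=-N+\Xi_z,\qquad N\coloneqq n-\sum_iA_i,\qquad\Xi_z\coloneqq\sum_i\frac{e^{-zY_i}}{e^z-1}\bigl(e^{z(1-A_i)}-1\bigr).
\]
Here $N\sim\Bin(n,1-\lambda)$ has mean $\nu$. Let $V\coloneqq\sum_ie^{-2\theta Y_i}$.

We first estimate the means. Each $A_i$ is stochastically dominated by $B$, and $\varphi(2\theta)\ge1+c$ by Claim~\ref{clm:constants}. Thus $\E[\Xi_{2\theta}]\ge cV$. The function $g(x)\coloneqq e^\theta(1-x(1-e^{-\theta}))^n$ satisfies $g(p_1)=1$ and $-g'(x)=\Theta(n)$ on $[0,p_1]$. So $\E[e^{\theta(1-A_i)}]-1=g(\lambda q_i)-g(p_1)=\Theta(n(p_1-\lambda q_i))$. By Observation~\ref{obs:mix},
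\[
\E[\Xi_\theta]=\Theta\Bigl(\sum_kn(p_1-p_k)e^{-\theta Y_{(k)}}+(1-\lambda)\sum_knp_ke^{-\theta Y_{(k)}}\Bigr).
\]
By \eqref{eq:p}, the first term is $\Theta(nQ)$. For any constant $\varepsilon>0$, the ranks $k\le\varepsilon n+1$ contribute at most $2d\varepsilon\nu$ to the second term. The other ranks have $np_k\le\frac d\varepsilon\cdot\frac{k-1}n$ and contribute $\Oh(nQ/\varepsilon)$. With $\varepsilon$ small enough we obtain $cnQ\le\E[\Xi_\theta]\le CnQ+\nu/6$. Since $\Psi_-=\frac32\Psi_\theta-\frac12\Psi_{2\theta}$ and $\Psi_+=\frac12\Psi_\theta+\frac12\Psi_{2\theta}$, there are constants $c_2,C_2>0$ with
\begin{equation}\label{eq:means}
\E[\Delta\Psi_-]\le-\tfrac34\nu+C_2nQ-c_2V,\qquad\E[\Delta\Psi_+]\ge-\nu+c_2nQ+c_2V .
\end{equation}

Next we bound the fluctuations. For $z\in\{\theta,2\theta\}$, the $i$-th term of $\Xi_z$ is a decreasing function of $A_i$ with values in an interval of length $\Oh(e^{-\theta Y_i})$. By \eqref{eq:hoeffding} in Appendix~\ref{app:aux}, $\ln\E[e^{a(\Xi_z-\E[\Xi_z])}]\le Ca^2V$ for all real $a$. Also, $\ln\E[e^{a(N-\nu)}]\le\nu(e^a-1-a)\le a^2\nu$ for $|a|\le1$. H\"older's inequality for three factors yields a constant $C_3\ge1$ such that
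\[
\ln\E[e^{a\Delta\Psi_\pm}]\le a\,\E[\Delta\Psi_\pm]+C_3a^2(V+\nu)\qquad\text{for }|a|\le1/3 .
\]
Let $\kappa\coloneqq\min(c_2,1/4)/C_3$. Both statements follow from \eqref{eq:means}, with $a=\kappa$ and $a=-\kappa$, respectively.
\end{proof}

We now turn Lemma~\ref{lem:drift} into linear recursions for $e^{\theta\Psi_\pm/n}$. No union bound over rounds is needed, which is why $\tau$ may be arbitrarily large.

\begin{proof}[Proof of Theorem~\ref{thm:avg} (Average Load)]
Let $k\coloneqq\kappa n/\theta$.

\emph{Upper bound.} Put $H\coloneqq e^{\theta\Psi_-/n}=\Theta(e^{\theta m})$ and $\gamma\coloneqq e^{-\theta(1-\lambda)/4}$. By Lemma~\ref{lem:drift}(a),
\[
H(s+1)=J_s\cdot\gamma^2H(s)e^{\theta C_2Q(s)},\qquad\text{where $J_s>0$ and }\E[J_s^k\mid\F_s]\le1 .
\]
We claim that there are a constant $K$ and $\F_s$-measurable variables $\xi_s\ge0$ with $\E[\xi_s]\le n^{-c}$ such that
\begin{equation}\label{eq:linear}
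\gamma^2H(s)e^{\theta C_2Q(s)}\le\gamma H(s)+K+\xi_s .
\end{equation}
Since $Q\le1$, we have $He^{\theta C_2Q}\le H+CHQ\le H+CR$. For $\lambda\ge\lambda_1$, the claim thus follows from Lemma~\ref{lem:light}(b). Let $\lambda<\lambda_1$. If $C_2Q\le(1-\lambda)/4$, the left-hand side is at most $\gamma H$. Otherwise $\avg_ie^{-\theta X_i}\ge Q\ge c$, so a constant fraction of the bins has load $\Oh(1)$. Then $m=\Oh(1+G)$ by \eqref{eq:markov}, and the left-hand side is at most $e^{C(1+G)}$. By Lemma~\ref{lem:smooth}(a), we can take $\xi_s\coloneqq(e^{C(1+G(s))}-K)^+$ with $K$ large enough.

Let $\Pi_s\coloneqq J_s\cdots J_{t-1}$. Then $\E[\Pi_s^k\mid\F_s]\le1$, and hence $\E[\Pi_s\mid\F_s]\le1$. Iterating \eqref{eq:linear} gives
\[
H(t)\le\Bigl(H(0)\Pi_0+K\sum_{s<t}\gamma^{t-1-s}\Pi_s\Bigr)+\sum_{s<t}\gamma^{t-1-s}\xi_s\Pi_s .
\]
We have $H(0)=\Oh(1)$ and $\sum_{s<t}\gamma^{t-1-s}=\Oh(\tau)$. By Minkowski's inequality, the term in parentheses has $k$-norm at most $C\tau$. So it exceeds $eC\tau$ with probability at most $e^{-k}$. The last sum has expectation $\Oh(\tau n^{-c})$, so it is w.h.p.\ at most $\tau$. Thus, w.h.p.\ $e^{\theta m(t)}=\Oh(\tau)$.

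\emph{Lower bound.} Now put $H\coloneqq e^{\theta\Psi_+/n}=\Theta(e^{\theta m})$ and $\gamma\coloneqq e^{-2\theta(1-\lambda)}$. Lemma~\ref{lem:drift}(b) provides new variables $J_s>0$ with $\E[J_s^k\mid\F_s]\le1$ and
\[
H(s+1)=J_s^{-1}\gamma H(s)e^{\theta c_2Q(s)}\ge J_s^{-1}\gamma\bigl(H(s)+cR(s)\bigr).
\]
Define $\Pi_s$ as before and let $T\coloneqq\lfloor\tau\rfloor$. Since $\gamma^T\ge e^{-2\theta}$, iterating gives $H(t)\ge c\sum_{s=t-T}^{t-1}R(s)/\Pi_s$. We have $\avg_{i\ne j}\max(X_i,X_j)=m+G/2$, so $R\ge e^{-\theta G/2}$ by Jensen's inequality. Moreover, $\Pr(\Pi_s>e)\le e^{-k}$. By Lemma~\ref{lem:smooth}(a), each term $R(s)/\Pi_s$ is therefore at least a positive constant, except with probability $e^{-\Omega(n)}$. By Markov's inequality, w.h.p.\ at most half of the $T$ terms are exceptional. In this case $e^{\theta m(t)}=\Omega(\tau)$.
\end{proof}

\subsection{The Load Profile -- Proof of Theorem~\ref{thm:profile}}\label{sec:profile}
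For $\ell\ge0$, call a configuration \emph{$\ell$-regular} if
\[
X_{(k)}=\Bigl(\ell+\frac1\theta\ln\frac kn\Bigr)^+\pm\Oh(1)\qquad\text{for all }n^{3/4}\le k\le n/2 .
\]
When a lemma assumes regularity, the constants in its conclusion depend on the constant hidden here. We show that the configuration becomes regular once the average has stayed in place for a short time.

\begin{lemma}\label{lem:regular}
For every constant $C_0$ there is a constant $K$ with the following property. Consider a flat start, $\lambda\ge\lambda_1$, and $\ell\ge0$ with $1-\lambda\le e^{-\theta\ell}$. Let $t\ge T\coloneqq\lceil K\min(\ell+1,\ln n)\rceil$, and assume that each round $s\in[t-T,t]$ satisfies $|m(s)-\ell|\le C_0$ w.h.p. Then $X(t)$ is w.h.p.\ $\ell$-regular.
\end{lemma}
\begin{proof}
Renumber the rounds $t-T,\dots,t$ as $0,\dots,T$. Let $\zeta\coloneqq n^{-2/5}$ and $\bar F_{s+1}(j)\coloneqq\E[F_{s+1}(j)\mid\F_s]$. There is a deterministic integer $b\ge1$ with $b=\ell+\Oh(1)$ such that, w.h.p., for all these rounds and all integers $j$,
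\begin{equation}\label{eq:good}
F_s(b)\ge\tfrac12,\qquad F_s(j)\le Ce^{\beta(j-b)}+\zeta,\qquad|F_{s+1}(j)-\bar F_{s+1}(j)|\le\zeta .
\end{equation}
The first statement follows from Lemma~\ref{lem:smooth}(a), as at least half of the bins have load at most $m+2G$. The second is Lemma~\ref{lem:light}(a). For fixed $s$ and $j$, the third fails with conditional probability at most $2e^{-2n\zeta^2}$, by \eqref{eq:hoeffding} applied to the indicators of $Y_i+A_i\le j$. Given $\F_s$, the value $F_{s+1}(j)$ is random only for the at most $n(n+1)$ integers in $\bigcup_i[Y_i,Y_i+n]$, so a union bound applies. From now on we assume \eqref{eq:good}, and $\E_B$ averages over $B$ only.

Let $\tilde F_s(j)\coloneqq F_s(j)$ for $j\ge1$ and $\tilde F_s(j)\coloneqq0$ for $j\le0$. Then $\tilde F_s(j+1)$ is the fraction of bins with $Y_i(s)\le j$. Since $B$ dominates each $A_i$,
\begin{equation}\label{eq:rec-low}
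F_{s+1}(j)\ge\E_B[\tilde F_s(j+1-B)]-\zeta .
\end{equation}
Conversely, $A_i$ and $B$ can be coupled so that they differ with probability at most $n(p_1-\lambda q_i)$. Only bins with $Y_i(s)\le j$ contribute to $F_{s+1}(j)$, and these have rank at most $nF_s(j+1)$ in every ranking. By \eqref{eq:p} and Observation~\ref{obs:mix},
\[
\bar F_{s+1}(j)\le\E_B[F_s(j+1-B)]+d^2F_s(j+1)\bigl(F_s(j+1)+1-\lambda\bigr).
\]
For $0\le j<b$ we have $1-\lambda\le e^{-\theta\ell}\le Ce^{\beta(j-b)}$. For these $j$, \eqref{eq:good} therefore gives
\begin{equation}\label{eq:rec-up}
F_{s+1}(j)\le\E_B[F_s(j+1-B)]+Ce^{2\beta(j-b)}+C\zeta .
\end{equation}

Let $\rho\coloneqq\varphi(\beta)$. By Claim~\ref{clm:constants}, $\rho\le1-c$ and $\varphi(2\beta)\ge1+c$. For $j\le b$ and a large constant $K'$, define
\begin{align*}
g^-_s(j)&\coloneqq\tfrac12\bigl(e^{\theta(j-b)}-e^{-\theta b}-\rho^se^{\beta(j-b)}\bigr)-s\zeta,\\
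g^+_s(j)&\coloneqq K'\bigl(2e^{\theta(j-b)}-e^{2\beta(j-b)}+\rho^se^{\beta(j-b)}+(s+1)\zeta\bigr).
\end{align*}
Since $\E_B[e^{z(j+1-B)}]=\varphi(z)e^{zj}$, we have for $j<b$
\begin{align*}
g^-_{s+1}(j)&=\E_B[g^-_s(j+1-B)]-\zeta,\\
g^+_{s+1}(j)&=\E_B[g^+_s(j+1-B)]+K'\bigl((\varphi(2\beta)-1)e^{2\beta(j-b)}+\zeta\bigr).
\end{align*}
We show by induction on $s$ that $g_s^-(j)\le\tilde F_s(j)$ and $F_s(j)\le g_s^+(j)$ for all $j\le b$. Recall that $\beta<\theta<2\beta$.
\begin{itemize}
\item We have $g_s^-(j)\le0$ if $s=0$ or $j\le0$, and $g_s^-(b)\le1/2$. For $1\le j<b$, the inductive step is \eqref{eq:rec-low}.
\item We have $F_0\le g_0^+$ by \eqref{eq:good}. Moreover, $g_s^+(j)\ge0=F_s(j)$ for $j<0$, and $g_s^+(b)\ge1$. For $0\le j<b$, the inductive step is \eqref{eq:rec-up}.
\end{itemize}

None of the constants in these inequalities depends on $K$. Choose $K$ so large that $\rho^T$ is at most the larger of $\frac12(1-e^{-\theta})e^{-\theta b}$ and $1/n$. As $T\zeta=\oh(n^{-1/3})$, we conclude that
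\[
ce^{\theta(j-\ell)}-n^{-1/3}\le F_T(j)\le Ce^{\theta(j-\ell)}+n^{-1/3}\qquad\text{for }1\le j\le b .
\]
Let $x\coloneqq k/n\in[n^{-1/4},1/2]$. The lower bound and $F_T(b)\ge1/2$ show that $F_T(j)\ge x$ for some $j\le(\ell+\frac1\theta\ln x)^++\Oh(1)$. This bounds $X_{(k)}$ from above. If $X_{(k)}<b$, the upper bound at $j=X_{(k)}+1$ gives $x/2\le Ce^{\theta(j-\ell)}$, that is, $X_{(k)}\ge\ell+\frac1\theta\ln x-\Oh(1)$. If $X_{(k)}\ge b$, this inequality is immediate. Since $X_{(k)}\ge0$, the configuration is $\ell$-regular.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:profile} (Load Profile)]
We must show that $X(t)$ is w.h.p.\ $\ell$-regular for $\ell\coloneqq\frac1\theta\ln\tau$. Note that $1-\lambda\le1/\tau=e^{-\theta\ell}$. For $s\in[t/2,t]$ we have $\tau/2\le\tau(s)\le\tau$. So Theorem~\ref{thm:avg} gives a constant $C_0$ with $|m(s)-\ell|\le C_0$ w.h.p. Take $K$ and $T$ from Lemma~\ref{lem:regular}. If $\tau$ exceeds a large enough constant, then $\lambda\ge\lambda_1$ and $T\le\tau/2\le t/2$, and the lemma applies. Otherwise $\ell=\Oh(1)$, and w.h.p.\ $0\le X_{(k)}\le2m(t)=\Oh(1)$ for all $k\le n/2$.
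\end{proof}

\subsection{Bounding the Maximum Load -- Proof of Theorem~\ref{thm:max}}\label{sec:max}
In the next two lemmas, $\ell\ge0$ is given and $h\coloneqq(\ell+\frac1\theta\ln u)^+$. For $\ell=\frac1\theta\ln\tau$, this is the value $h$ of Theorem~\ref{thm:max}.

\begin{lemma}[Upper Bound]\label{lem:upper}
Consider a flat start and $t\ge1$, and let $t_0\coloneqq\max(0,t-\lceil\ln^2n\rceil)$. Assume that for each $s\in[t_0,t)$ there is an $\ell_s\le\ell$ such that $X(s)$ is w.h.p.\ $\ell_s$-regular. Then $\Pr(M(t)>L+h+C+a)\le\Lambda^{-a}+n^{-c}$ for all $a\ge0$.
\end{lemma}
\begin{proof}
Call round $s$ \emph{good} if $X(s)$ is $\ell_s$-regular and satisfies the bounds of Lemma~\ref{lem:smooth}(b). W.h.p., all rounds in $[t_0,t)$ are good. We claim that, after a good round $s$, every bin $i$ satisfies
\begin{equation}\label{eq:phi}
\E[\Lambda^{X_i'}\mid\F_s]\le\tfrac12\Lambda^{X_i}+e^L\Lambda^{h+C}.
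\end{equation}
Let $x$ be the fraction of bins $j$ with $Y_j<Y_i$. Then $Y_i\le X_{(xn+1)}$. By \eqref{eq:p} and Observation~\ref{obs:mix}, $r_i\le d\lambda(1-x)$. So, by \eqref{eq:mgf}, the left-hand side of \eqref{eq:phi} is at most $\Lambda^{Y_i}e^{L(1-x)}$. There are three cases.

\emph{Case 1: $x\le1/3$.} Let $y\coloneqq x/u$. Regularity at rank $\lceil\max(x,u)n\rceil+1$ gives $Y_i\le h+\frac1\theta\ln^+y+\Oh(1)$. By \eqref{eq:L}, $e^{-Lx}\le\Lambda^{-y/2}$. Since $\frac1\theta\ln^+y-y/2$ is bounded from above, we get $\Lambda^{Y_i}e^{L(1-x)}\le e^L\Lambda^{h+C}$.

\emph{Case 2: $1/3<x\le1-1/L$.} With $j\coloneqq\lfloor n/L\rfloor$ we have
\[
Y_i\le X_{(n+1-j)}\le X_{(j)}+\Oh(\ln L)\le\ell+\Oh(\ln\ln n)\le h+\Oh(\ln\ln n).
\]
Hence $\Lambda^{Y_i}e^{L(1-x)}\le\Lambda^h\exp\bigl(2L/3+\Oh((\ln\ln n)^2)\bigr)\le e^L\Lambda^h$.

\emph{Case 3: $x>1-1/L$.} Here $Y_i>0$, so $Y_i=X_i-1$. Hence $\Lambda^{Y_i}e^{L(1-x)}\le(e/\Lambda)\Lambda^{X_i}\le\frac12\Lambda^{X_i}$.

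This proves \eqref{eq:phi}. Let $I_s$ indicate that round $t_0$ and all rounds in $[t_0,s)$ are good. Then $I_{s+1}$ is $\F_s$-measurable and $I_{s+1}\le I_s$. Summing \eqref{eq:phi} over all bins and using $ne^L=\Lambda^L$, we obtain
\[
\E[\Phi(s+1)I_{s+1}]\le\tfrac12\E[\Phi(s)I_s]+\Lambda^{L+h+C}.
\]
If $t_0>0$ and round $t_0$ is good, then $M(t_0)\le h+\Oh(\ln n)$, and $2^{-(t-t_0)}\Lambda^{\Oh(\ln n)}\le1$. If $t_0=0$, then $X(0)$ is flat and regular, so $M(0)=X_{(\lceil un\rceil)}(0)\le h+\Oh(1)$. In both cases $2^{-(t-t_0)}\Phi(t_0)I_{t_0}\le n\Lambda^{h+C}\le\Lambda^{L+h+C}$. Therefore $\E[\Phi(t)I_t]\le3\Lambda^{L+h+C}\le\Lambda^{L+h+C+1}$. As $\Lambda^M\le\Phi$, Markov's inequality completes the proof.
\end{proof}

\begin{lemma}[Lower Bound]\label{lem:lower}
Let $v\coloneqq u$ if the rule is ordered, and $v\coloneqq\max(u,e^{-\theta\ell})$ otherwise. If $X(t-1)$ is $\ell$-regular, then $\Pr(M(t)<L+h-Cv/u\mid\F_{t-1})\le1/n$.
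\end{lemma}
\begin{proof}
We first find a set $S$ of at least $un$ bins such that
\begin{equation}\label{eq:S}
Y_i\ge h-\Oh(1)\quad\text{and}\quad r_i\ge d\lambda\,e^{-\Oh(v)}\qquad\text{for all }i\in S .
\end{equation}
Fix a ranking; for an ordered rule, take the one it uses. Let $S$ consist of the bins with rank in $[un,3un]$. By regularity, they have $Y_i=h\pm\Oh(1)$. For an ordered rule, \eqref{eq:p} gives $r_i\ge d\lambda(1-3u)^{d-1}$, as required.

For any other rule we have $\ell+\frac1\theta\ln v=h$. Let $K$ be a large constant. If $Kv\le1/3$, regularity gives $Y_{(\lceil Kvn\rceil)}\ge h+\frac1\theta\ln K-\Oh(1)$, which exceeds $Y_i$ for all $i\in S$. So the bins of $S$ have rank at most $Kvn$ in every ranking, and $r_i\ge d\lambda(1-Kv)^{d-1}$. If $Kv>1/3$, then $v\ne u$ and thus $h=0$. The rates have average $\lambda$ and are at most $d\lambda$, so at least $n/(2d)$ bins have $r_i\ge\lambda/2$. In this case we let $S$ consist of these bins instead. This establishes \eqref{eq:S}.

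Let $a\coloneqq C_4v/u$ for a large constant $C_4$, and let $k\coloneqq\lfloor L-a\rfloor$. Note that $a=\oh(L)$. Using $k!\le e\sqrt k\,(k/e)^k$ and \eqref{eq:L}, we get for $i\in S$
\[
\Pr(A_i\ge k\mid\F_{t-1})\ge c\,\frac{r_i^k}{k!}\ge\frac{c\,e^{-\Oh(vL)}}{\sqrt L}\Bigl(\frac e\Lambda\Bigr)^{L-a}=\frac{c\,e^{-\Oh(vL)}}{n\sqrt L}\Bigl(\frac\Lambda e\Bigr)^a .
\]
We have $vL=\Oh((v/u)\ln\ln n)$, $\ln(\sqrt L/u)=\Oh(\ln\ln n)$, and $v/u\ge1$. So for $C_4$ large enough, these probabilities sum to at least $\ln n$ over $S$. By Theorem~\ref{thm:NA}, the probability that $A_i<k$ for all $i\in S$ is at most $e^{-\ln n}$. Otherwise $M(t)\ge k+h-\Oh(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max} (Maximum Load)]
Let $\ell_0\coloneqq0$ and $\ell_s\coloneqq\frac1\theta\ln\tau(s)$ for $s\ge1$, and put $\ell\coloneqq\ell_t$. The empty configuration is $0$-regular. By Theorem~\ref{thm:profile}, each later $X(s)$ is w.h.p.\ $\ell_s$-regular. Since $\ell_s$ is non-decreasing, Lemma~\ref{lem:upper} gives (a). Since $\ell-\ell_{t-1}\le\frac1\theta\ln2$, the configuration $X(t-1)$ is also w.h.p.\ $\ell$-regular. Now (b) and (c) follow from Lemma~\ref{lem:lower} and $e^{-\theta\ell}=1/\tau$.
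\end{proof}

\subsection{Stability}
For $d=2$ and $\lambda\in[1/4,1)$, positive recurrence is due to~\cite{leaky}. As our bounds are uniform in $t$, they also describe the stationary distribution.

\begin{corollary}
Let $\lambda\in[\lambda_0,1)$, and fix a time-independent tie-breaking rule that uses the history only through the current configuration. On the configurations reachable from the empty one, the Markov chain $X$ is positive recurrent. Theorems~\ref{thm:max} to~\ref{thm:profile} hold for its stationary distribution with $\tau=1/(1-\lambda)$.
\end{corollary}
\begin{proof}
A round without arrivals has positive probability, so the chain is irreducible and aperiodic. By Theorem~\ref{thm:avg}, there is a finite set that contains $X(t)$ with probability at least $1/2$ for every $t$. This rules out transience and null recurrence. Hence $X(t)$ converges to the stationary distribution in total variation, and the bounds pass to the limit.
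\end{proof}

\section{The Process without Deletions}\label{sec:nodel}
We turn to the setting of~\cite{BCEFN,noise}. The bins start empty, each round places exactly $n$ balls in parallel by \greedy{d}, and no ball is ever removed. The gap after $t$ rounds is the maximum load minus $t$. We take $L$ and $\Lambda$ with $\lambda=1$.

\begin{theorem}[Gap]\label{thm:gap}
Let $d\ge2$ be constant, $t\ge3\ln^2n$, and $g\coloneqq L-\frac1\theta(\ln\ln n-2\ln\ln\ln n)$. For every tie-breaking rule, the gap after $t$ rounds is w.h.p.\ at least $g-C$. For every $a\ge0$, it exceeds $g+C+a$ with probability at most $\Lambda^{-a}+n^{-c}$.
\end{theorem}
\begin{proof}
Run the leaky bins process with $\lambda=1$ from the flat start $X_i(0)=t$. Every bin deletes a ball in each of the first $t$ rounds, so the deletions do not affect any comparison. Hence $X(t)$ is distributed as the load vector of the process without deletions, and $m(s)=t$ for all $s\le t$. Let $\ell\coloneqq t$. By Lemma~\ref{lem:regular}, $X(s)$ is w.h.p.\ $\ell$-regular for each $s\in[\ln^2n,t]$. We have $h=t+\frac1\theta\ln u$, so $L+h=t+g$. Moreover, $e^{-\theta\ell}\le u$. The theorem follows from Lemmas~\ref{lem:upper} and~\ref{lem:lower}.
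\end{proof}

\appendix

\section{Auxiliary Results}\label{app:aux}
\begin{theorem}[Negative association~\cite{JP,DR}]\label{thm:NA}
Let $A_1,\dots,A_n$ be distinct coordinates of a multinomial vector. If the functions $f_1,\dots,f_n\ge0$ are all non-increasing or all non-decreasing, then $\E[\prod_if_i(A_i)]\le\prod_i\E[f_i(A_i)]$.
\end{theorem}

\begin{lemma}[Hoeffding~\cite{Hoeffding}]
If a random variable $\xi$ takes values in an interval of length $w$, then $\E[e^{a(\xi-\E[\xi])}]\le e^{a^2w^2/8}$ for all real $a$.
\end{lemma}

We use the two together. Let $\Xi=\sum_if_i(A_i)$, where each $f_i$ is non-increasing with values in an interval of length $w_i$. Then, for all real $a$ and all $y\ge0$,
\begin{equation}\label{eq:hoeffding}
\ln\E\bigl[e^{a(\Xi-\E[\Xi])}\bigr]\le\frac{a^2}8\sum_iw_i^2
\qquad\text{and}\qquad
\Pr\bigl(|\Xi-\E[\Xi]|\ge y\bigr)\le2\exp\Bigl(-\frac{2y^2}{\sum_iw_i^2}\Bigr).
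\end{equation}

\begin{theorem}[Rado~\cite{Rado}]\label{thm:rado}
Let $x,y\in\mathbb R^s$ have the same sum, and let $y_1\ge\dots\ge y_s$. Suppose that, for every $k$, any $k$ entries of $x$ sum to at most $y_1+\dots+y_k$. Then $x$ is a convex combination of permutations of $y$.
\end{theorem}

\section{Auxiliary Tools for the $d$-Choice Process}\label{app:tools}
\begin{claim}\label{clm:constants}
The inequalities \eqref{eq:p} hold. The equation $\varphi(z)=1$ has exactly one positive solution $\theta$, and $\theta=\theta_\infty+\Oh(1/n)$. Moreover, $\varphi(\beta)\le1-c$ and $\min(\varphi(2\beta),\varphi(2\theta))\ge1+c$.
\end{claim}
\begin{proof}
We have $np_k=d\int_0^1(1-\frac{k-1+x}n)^{d-1}\,\mathrm dx$, which gives the first part of \eqref{eq:p}. For the second part, apply $a^{d-2}(a-b)\le a^{d-1}-b^{d-1}\le(d-1)(a-b)$ with $a=1-\frac xn$ and $b=a-\frac{k-1}n$, and note that $d(1-1/n)^{d-2}\ge1$.

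Let $\psi(z)\coloneqq z-d(1-e^{-z})$. This function is strictly convex with $\psi(0)=0$ and $\psi'(0)<0$. So it is negative on $(0,\theta_\infty)$, positive beyond $\theta_\infty$, and $\psi'(\theta_\infty)>0$. Since $np_1=d-\Oh(1/n)$, we have $\ln\varphi(z)=\psi(z)+\Oh(1/n)$ uniformly in $z\ge0$. Thus $\ln\varphi$ changes sign within $\Oh(1/n)$ of $\theta_\infty$. It has no other positive zero, because it is strictly convex and vanishes at $0$. The last statement follows from the signs of $\psi$ at $\frac34\theta_\infty$, $\frac32\theta_\infty$, and $2\theta_\infty$.
\end{proof}

\begin{claim}\label{clm:pairs}
There is a constant $c_1\in(0,1]$ such that, for every $\alpha>0$ and every set $S$ of at least $9n/10$ bins,
\[
\sum_{i,j\in S}(r_i-r_j)\sinh\bigl(\alpha(Y_j-Y_i)\bigr)\ge c_1\sum_{i,j\in S}\sinh\bigl(\alpha|Y_j-Y_i|\bigr).
\]
\end{claim}
\begin{proof}
The left-hand side is linear in $r$. By Observation~\ref{obs:mix}, we may thus assume that $Y_1\le\dots\le Y_n$ and $r_i=\lambda np_i$. By symmetry it suffices to sum over $i<j$. For such pairs, both $r_i-r_j$ and $\sigma_{ij}\coloneqq\sinh(\alpha(Y_j-Y_i))$ are non-negative. All indices below range over $S$.

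Fix $i\le n/2$. At least $n/10$ indices satisfy $j>3n/4$, and by \eqref{eq:p} they have $r_i-r_j\ge c$. Since $\sigma_{ij}$ is non-decreasing in $j$, they carry at least a tenth of $\sum_{j>i}\sigma_{ij}$. Hence $\sum_{j>i}(r_i-r_j)\sigma_{ij}\ge\frac c{10}\sum_{j>i}\sigma_{ij}$. In the same way, for fixed $j>n/2$, the indices $i\le n/4$ give $\sum_{i<j}(r_i-r_j)\sigma_{ij}\ge\frac c{10}\sum_{i<j}\sigma_{ij}$. Add up all these inequalities. Every pair $i<j$ occurs once or twice, so the claim holds with $c_1=\min(1,c/20)$.
\end{proof}

\section{Missing Proofs for the $d$-Choice Process}\label{app:missing}
\begin{proof}[Proof of Observation~\ref{obs:mix}]
Consider the $s$ bins that share some value of $Y$, and let $l$ be the number of bins with a smaller value. Fix $k$ of the $s$ bins. A ball can join one of them only if it samples one of them and none of the $l$ lighter bins. This has probability $(1-\frac ln)^d-(1-\frac{l+k}n)^d=p_{l+1}+\dots+p_{l+k}$. For $k=s$ the condition is also sufficient. By Theorem~\ref{thm:rado}, the restriction of $q$ to the $s$ bins is a convex combination of permutations of $(p_{l+1},\dots,p_{l+s})$. Take the product of these combinations over all values of $Y$.
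\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
For (a), let $k\coloneqq\lfloor n/20\rfloor$. Jensen's inequality and $e^{|x|}\le2\cosh x$ give $e^{\alpha kG}\le2^k\Gamma_k$. So $\E[e^{\alpha kG}]\le4^k$ by Lemma~\ref{lem:gamma}. Markov's inequality yields the statement with $C=1+(\ln4)/\alpha$.

For (b), we have $\Gamma_1\le n$ with probability at least $1-2/n$. In this case $e^{\alpha(X_{(n)}-X_{(1)})}\le2n^3$. Now let $k\coloneqq\lfloor\sqrt n/2\rfloor$. With probability at least $1-2^{-k}$ we have $\Gamma_k\le4^k$. Assume this, and let $\sqrt n\le j\le n/2$. At least a fraction $(j/(2n))^{2k}$ of all tuples has every $i_l$ among the $j$ fullest bins and every $j_l$ among the $j$ lightest bins. Therefore
\[
4^k\ge\Gamma_k\ge\Bigl(\Bigl(\frac j{2n}\Bigr)^2\cdot\frac12\,e^{\alpha(X_{(n+1-j)}-X_{(j)})}\Bigr)^k,
\]
that is, $X_{(n+1-j)}-X_{(j)}\le\frac1\alpha\ln(32n^2/j^2)=\Oh(\ln(n/j))$.
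\end{proof}

\end{document}
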